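\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\defeq}{\triangleq}
\newcommand{\wF}{\widetilde{F}}

\begin{document}
\title{A Short Proof that Matrix $\Phi$-Ribbons Determine\\ the $\Phi$-SDPI Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

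\begin{abstract}
Wang and Gohari proved that, for finite random variables and $\Phi$ in the subadditivity class, the matrix $\Phi$-ribbon determines the matrix $\Phi$-strong data processing inequality (SDPI) constant in each dimension. We give a short proof under the same assumptions. It applies one elementary estimate twice: in the Hessian metric of $\Phi$, the segment from a function to its conditional mean has length at most twice the square root of the conditional $\Phi$-entropy. The argument is the same for scalars and matrices, and it recovers their $\Phi$-entropy inequality with a smaller constant. We also shorten the proof of their theorem that, for the same class of $\Phi$, the ribbon is monotone under wirings of finite no-signaling boxes without shared randomness.
\end{abstract}

\section{Introduction}

A strong data processing inequality (SDPI) bounds the fraction of the entropy of a function of $X$ that survives conditioning on $Y$. A ribbon records entropy inequalities for functions of the pair $(X,Y)$. Restricting to functions of $X$ turns every ribbon inequality into an SDPI. This paper is about the converse, which says that the best SDPI constant is obtained in this way.

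For the hypercontractivity ribbon, the converse goes back to Ahlswede and G\'acs \cite{AG}. Beigi and Gohari \cite{BG18} defined the scalar $\Phi$-ribbon and proved
\begin{equation}\label{eq:intro}
    \eta_\Phi(X;Y)=\inf\frac{1-\lambda_1}{\lambda_2}
\end{equation}
for $\Phi$ in the subadditivity class with compact domain. Here $\eta_\Phi$ is a version of Raginsky's $\Phi$-SDPI constant \cite{Rag}, and the infimum runs over the ribbon points with $\lambda_2>0$. Wang and Gohari \cite{WG} removed the compactness assumption and extended \eqref{eq:intro} to the matrix $\Phi$-entropy of Chen and Tropp \cite{CT}. Theirs is the only proof in this generality that we know of.

The difficulty is to compare the entropies of $F_Y=\E[F|Y]$ and $\wF_Y=\E[\E[F|X]|Y]$. In \cite{WG}, the difference is split into a Bregman divergence and a cross term. The cross term is bounded by two quadratic forms at different base points, which for matrices takes a polarization argument with an optimized scaling parameter. Each form is then compared with an entropy. We differentiate the \emph{square root} of the entropy along the segment from $\wF_Y$ to $F_Y$. The splitting, the polarization and the two comparisons are then replaced by one length estimate and the Cauchy--Schwarz inequality at a single base point.

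For finite random variables and $\Phi$ in the $d$-dimensional subadditivity class, we prove the following.
\begin{enumerate}[\rm (i)]
    \item With $\nu$ the smallest positive mass of $p_Y$,
    \[
        \Bigl|\sqrt{\HPhi(F_Y)}-\sqrt{\HPhi(\wF_Y)}\Bigr|
        \leq 2\sqrt{\HPhi(F|X)/\nu}.
    \]
    Squaring gives \eqref{eq:intro} in dimension $d$, that is, \cite[Theorems 1 and 19]{WG}. The entropy inequalities of \cite[Theorems 2, 4 and 18]{WG} follow with smaller constants.

    \item The $d$-dimensional ribbon is monotone under wirings of no-signaling boxes without shared randomness, which is \cite[Theorem 23]{WG}. Here the ingredients are those of \cite{BG15,WG}. The saving comes from rewriting the ribbon inequality so that one side is subadditive over the boxes and the other is superadditive.
\end{enumerate}

Several tools in (i) are borrowed. The convexity inequalities \eqref{eq:contract} and \eqref{eq:mix}, and the integral formulas for the entropy and its derivative, also appear in \cite{WG}, and the last step to a ribbon point is theirs. Gao and Rouz\'e \cite{GR} earlier used comparisons with the Hessian metric to prove inequalities for quantum relative entropy. Our length estimate is an analogue of the classical bound on Hellinger distance by relative entropy. For a general Hessian metric, length is known to be bounded by the square root of the \emph{symmetrized} Bregman divergence (see \cite{Nie}), but that quantity can blow up at the boundary of the domain. The only result we quote without proof is Fact~\ref{fact:calculus}, on differentiating matrix functions.

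\subsection{Organization}

Section~\ref{sec:sdpi} gives the definitions and the whole proof of (i). Section~\ref{sec:wirings} states (ii), whose proof is in the appendix and is not needed for (i).

\subsection{Notations}

Random variables take finitely many values, and outcomes of probability zero are discarded. Juxtaposition, as in $UW$, denotes a tuple of random variables. The letters $F,G,P,R,M$ denote Hermitian $d\times d$ matrices, possibly random. We write $F_W\defeq\E[F|W]$, and $\D$ for the Fr\'echet derivative.

\section{Matrix $\Phi$-ribbons, $\Phi$-SDPI constants and a square-root inequality}
\label{sec:sdpi}

\subsection{Preliminaries on matrix functions}

Fix $d\geq1$ and an interval $\cI\subseteq[0,\infty)$, which need not be closed or bounded. Let $\Phi:\cI\to\R$ be continuous, convex, not affine, and twice continuously differentiable in the interior of $\cI$. Let $\cD$ and $\cD^\circ$ be the convex sets of Hermitian matrices with spectrum in $\cI$ and in the interior of $\cI$, respectively. The function $\varphi(M)\defeq\frac1d\tr\Phi(M)$ is continuous on $\cD$.

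\begin{fact}[{\cite[Section V.3]{Bha}, \cite[Theorem 3.23]{HP}}]\label{fact:calculus}
On $\cD^\circ$, the function $\varphi$ is twice continuously differentiable. Its derivative is $\D\varphi(M)[G]=\frac1d\tr(\Phi'(M)G)$, and its Hessian is the symmetric bilinear form
\[
    Q_M(G,G')=\tfrac1d\tr\bigl(G\,\D\Phi'(M)[G']\bigr).
\]
\end{fact}

\begin{definition}[\cite{CT,CH,WG}]
The \emph{subadditivity class} $\mathscr F_M^d$ consists of the functions $\Phi$ as above for which $(M,G)\mapsto Q_M(G,G)$ is jointly convex. Put $\mathscr F_M\defeq\bigcap_d\mathscr F_M^d$.
\end{definition}

This is condition (iii) in the definition of $\mathscr F_M^d$ in \cite{WG}, and $d=1$ covers the scalar class. From now on $\Phi\in\mathscr F_M^d$. A convex quadratic form is nonnegative, so each $Q_M$ is positive semidefinite and $\varphi$ is convex. For a $\cD^\circ$-valued random matrix $P$, define the seminorm
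\[
    \|G\|_P\defeq\bigl(\E[Q_P(G,G)]\bigr)^{1/2}
\]
on random Hermitian matrices $G$. Joint convexity gives
\begin{align}
    \|G_W\|_{P_W}&\leq\|G\|_P, \label{eq:contract}\\
    \sqrt\theta\,\|G\|_{\theta P+(1-\theta)R}&\leq\|G\|_P \label{eq:mix}
\end{align}
for every random variable $W$, every $0<\theta\leq1$ and every $\cD^\circ$-valued $R$. The first is Jensen's inequality given $W$. The second is convexity between the points $(P,G)$ and $(R,0)$, with weights $\theta$ and $1-\theta$.

\subsection{Matrix $\Phi$-ribbons and $\Phi$-SDPI constants}

For a $\cD$-valued $F$, let
\[
    \HPhi(F)\defeq\E[\varphi(F)]-\varphi(\E[F]),
    \qquad
    \HPhi(F|W)\defeq\E[\varphi(F)]-\E[\varphi(F_W)].
\]
Both are nonnegative, and they satisfy the chain rule $\HPhi(F)=\HPhi(F_W)+\HPhi(F|W)$.

\begin{definition}[\cite{WG}]
The ribbon $\fR_\Phi^{M,d}(X;Y)$ is the set of $(\lambda_1,\lambda_2)\in[0,1]^2$ such that
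\begin{equation}\label{eq:ribbon}
    \lambda_1\HPhi(F_X)+\lambda_2\HPhi(F_Y)\leq\HPhi(F)
\end{equation}
for all $\cD$-valued $F=F(X,Y)$. The SDPI constant $\eta_\Phi^{M,d}(X;Y)$ is the least $\eta\geq0$ such that $\HPhi(F_Y)\leq\eta\HPhi(F)$ for all $\cD$-valued $F=F(X)$.
\end{definition}

The chain rule shows that this constant is at most $1$. Our goal is the following theorem.

\begin{theorem}[{\cite[Theorems 1 and 19]{WG}}]\label{thm:main}
Let $d\geq1$ and $\Phi\in\mathscr F_M^d$. For all finite random variables $X,Y$,
\[
    \eta_\Phi^{M,d}(X;Y)
    =\inf\left\{\frac{1-\lambda_1}{\lambda_2}:
    (\lambda_1,\lambda_2)\in\fR_\Phi^{M,d}(X;Y),\ \lambda_2>0\right\}.
\]
\end{theorem}

We deduce it in Subsection~\ref{subsec:proof} from the next inequality.

\subsection{A new $\Phi$-entropic inequality}

\begin{theorem}\label{thm:sqrt}
Let $\Phi\in\mathscr F_M^d$, let $X,Y$ be finite, and put $\nu\defeq\min\{p_Y(y):p_Y(y)>0\}$. For every $\cD$-valued $F=F(X,Y)$, with $\wF_Y\defeq\E[F_X|Y]$,
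\[
    \Bigl|\sqrt{\HPhi(F_Y)}-\sqrt{\HPhi(\wF_Y)}\Bigr|
    \leq 2\sqrt{\HPhi(F|X)/\nu}.
\]
\end{theorem}

The proof uses the following length estimate twice. The first use shows that $\sqrt{\HPhi}$ is Lipschitz on functions of $Y$ with a given mean. The second bounds the distance from $F_X$ to $F$.

\begin{lemma}\label{lem:length}
Let $\Phi\in\mathscr F_M^d$, let $F$ be $\cD^\circ$-valued, and let $W$ be a random variable. Put $F^t\defeq(1-t)F_W+tF$. Then
\[
    \int_0^1\|F-F_W\|_{F^t}\,dt\leq2\sqrt{\HPhi(F|W)}.
\]
\end{lemma}

\begin{proof}
Let $w(t)\defeq\sqrt{1-t}\,\|F-F_W\|_{F^t}$. Taylor's formula with integral remainder gives
\[
    \int_0^1w(t)^2\,dt
    =\E\bigl[\varphi(F)-\varphi(F_W)-\D\varphi(F_W)[F-F_W]\bigr]
    =\HPhi(F|W),
\]
since the linear term has mean zero given $W$. For $s<t<1$, we have $F^t=\theta F^s+(1-\theta)F$ with $\theta=(1-t)/(1-s)$. Thus \eqref{eq:mix} says that $w$ is nonincreasing. Substituting $t=1-u^2$, we obtain
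\[
    \int_0^1\frac{w(t)}{\sqrt{1-t}}\,dt
    =2\int_0^1w(1-u^2)\,du
    \leq2\int_0^1w(1-u)\,du
    \leq2\left(\int_0^1w(t)^2\,dt\right)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
We may assume that $F$ is $\cD^\circ$-valued. Otherwise, replace it by $(1-\epsilon)F+\epsilon R$ for a fixed $R\in\cD^\circ$, and let $\epsilon\downarrow0$ using the continuity of $\varphi$.

Let $P=P(Y)$ be $\cD^\circ$-valued, and let $G=G(Y)$ have mean zero. Put $M\defeq\E[P]$ and $P^t\defeq(1-t)M+tP$. The matrix $P^t(y)$ is a convex combination of the values of $P$, in which $P(y)$ has weight $t+(1-t)p_Y(y)\geq\nu$. So \eqref{eq:mix} gives $\|G\|_{P^t}\leq\nu^{-1/2}\|G\|_P$. Since $\E[G]=0$,
\[
    \frac{d}{dr}\HPhi(P+rG)\Big|_{r=0}
    =\E\bigl[\D\varphi(P)[G]-\D\varphi(M)[G]\bigr]
    =\int_0^1\E\bigl[Q_{P^t}(P-M,G)\bigr]dt.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:length}, with $W$ constant, now give
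\begin{equation}\label{eq:gradient}
    \left|\frac{d}{dr}\HPhi(P+rG)\Big|_{r=0}\right|
    \leq\int_0^1\|P-M\|_{P^t}\|G\|_{P^t}\,dt
    \leq2\sqrt{\HPhi(P)/\nu}\;\|G\|_P.
\end{equation}

Next let $F^s\defeq(1-s)F_X+sF$ and $g(s)\defeq\HPhi(\E[F^s|Y])$, so that $g(0)=\HPhi(\wF_Y)$ and $g(1)=\HPhi(F_Y)$. Apply \eqref{eq:gradient} with $P=\E[F^s|Y]$ and $G=\E[F-F_X|Y]$, and then use \eqref{eq:contract}. For every $\epsilon>0$, this yields
\[
    \left|\frac{d}{ds}\sqrt{g(s)+\epsilon}\right|
    \leq\nu^{-1/2}\|G\|_P
    \leq\nu^{-1/2}\|F-F_X\|_{F^s}.
\]
Integrate over $s\in[0,1]$, apply Lemma~\ref{lem:length} with $W=X$, and let $\epsilon\downarrow0$.
\end{proof}

The next corollary and remark are not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:WG}
Under the assumptions of Theorem~\ref{thm:sqrt}, for every $\delta>0$,
\begin{align*}
    \HPhi(F_Y)
    &\leq\HPhi(\wF_Y)+\HPhi(F|X)+\frac4{\sqrt\nu}\sqrt{\HPhi(F_X)\HPhi(F|X)}\\
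    &\leq\HPhi(\wF_Y)+\delta\HPhi(F_X)+\Bigl(1+\frac4{\delta\nu}\Bigr)\HPhi(F|X).
\end{align*}
\end{corollary}

\begin{proof}
Put $u\defeq\HPhi(F_Y)-\HPhi(F|X)$ and $v\defeq\HPhi(\wF_Y)$. The first inequality is clear if $u\leq v$. Otherwise $0\leq v<u\leq\HPhi(F_X)$ by the chain rule, and hence
\[
    u-v=(\sqrt u+\sqrt v)(\sqrt u-\sqrt v)
    \leq2\sqrt{\HPhi(F_X)}\,\bigl(\sqrt{\HPhi(F_Y)}-\sqrt v\bigr).
\]
Now apply Theorem~\ref{thm:sqrt}. The second inequality is the AM--GM inequality.
\end{proof}

The corresponding bounds in \cite{WG} have $\pi/\mu$ in place of $4/\sqrt\nu$, where $\mu\leq\nu$ is the smallest positive mass of $p_{XY}$. If $(X,Y)$ is constant, all the entropies vanish. Otherwise $\mu\leq1/2$, and so $4/\sqrt\nu\leq2\sqrt2/\mu<\pi/\mu$. Corollary~\ref{cor:WG} therefore implies those bounds.

\begin{remark}\label{rmk:log}
In Theorem~\ref{thm:sqrt} and Corollary~\ref{cor:WG}, one can replace $1/\nu$ by $1+\frac12\ln(1/\nu)$. To see this, use \eqref{eq:mix} with $\theta=t+(1-t)\nu$ when bounding $\|G\|_{P^t}$. With $w(t)=\sqrt{1-t}\,\|P-M\|_{P^t}$, the integral in \eqref{eq:gradient} is then at most $\|G\|_P$ times
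\[
    2\int_0^1\frac{w(1-u)\,du}{\sqrt{1-(1-\nu)u^2}}
    \leq2\Biggl(\HPhi(P)\sum_{j\geq0}\frac{(1-\nu)^j}{2j+1}\Biggr)^{1/2},
\]
and the series is at most $1+\frac12\ln(1/\nu)$.

The logarithmic order cannot be improved in Theorem~\ref{thm:sqrt}. Take $d=1$ and $\Phi(t)=t\ln t$. Let $X$ be uniform on $\{1,\dots,N\}$, and let $Y$ be $X$ erased with probability $1/2$, so that $\nu=1/(2N)$. For $F=2N\cdot\mathbf 1\{Y=1\}$, we have $\HPhi(F_Y)=\ln(2N)$, $\HPhi(\wF_Y)=\frac12\ln N$ and $\HPhi(F|X)=\ln2$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Write $\eta\defeq\eta_\Phi^{M,d}(X;Y)$. Restricting \eqref{eq:ribbon} to $F=F(X)$ shows that $\eta\leq(1-\lambda_1)/\lambda_2$ for every ribbon point with $\lambda_2>0$.

Conversely, fix $0<\delta\leq1$ and put $K\defeq4(1+1/\delta)/\nu\geq8$. For every $\cD$-valued $F=F(X,Y)$, the definition of $\eta$ gives $\HPhi(\wF_Y)\leq\eta\HPhi(F_X)$. By Theorem~\ref{thm:sqrt},
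\[
    \HPhi(F_Y)
    \leq\Bigl(\sqrt{\eta\HPhi(F_X)}+2\sqrt{\HPhi(F|X)/\nu}\Bigr)^2
    \leq(1+\delta)\eta\HPhi(F_X)+K\HPhi(F|X).
\]
Since $\HPhi(F|X)=\HPhi(F)-\HPhi(F_X)$, this is \eqref{eq:ribbon} for
\[
    (\lambda_1,\lambda_2)=\Bigl(1-\frac{(1+\delta)\eta}{K},\ \frac1K\Bigr)\in[0,1]^2.
\]
At this point $(1-\lambda_1)/\lambda_2=(1+\delta)\eta$. Letting $\delta\downarrow0$ proves the theorem.\hfill$\square$

\section{Wirings of no-signaling boxes}\label{sec:wirings}

A \emph{no-signaling box} is a conditional law $p(a,b|x,y)$ on finite alphabets whose marginals have the form $p(a|x)$ and $p(b|y)$. Its ribbon $\fR_\Phi^{M,d}(p)$ is the intersection, over all inputs $x,y$, of the ribbons of the laws $p(\cdot,\cdot|x,y)$. Put $\fR_\Phi^M(p)\defeq\bigcap_d\fR_\Phi^{M,d}(p)$.

In a \emph{wiring} of boxes $p_1,\dots,p_n$, Alice and Bob receive inputs $x'$ and $y'$. Each uses every box once, and they then announce outputs $A'$ and $B'$. A party chooses the next box, its input and the final output from its own history and private randomness. The two orders may therefore be different and adaptive. There is no shared randomness.

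\begin{theorem}[{\cite[Theorem 23]{WG}}]\label{thm:wiring}
Let $\Phi\in\mathscr F_M^d$. If the box $p'$ is obtained by wiring the no-signaling boxes $p_1,\dots,p_n$, then
\[
    \bigcap_{i=1}^n\fR_\Phi^{M,d}(p_i)\subseteq\fR_\Phi^{M,d}(p').
\]
If $\Phi\in\mathscr F_M$, the same inclusion holds for $\fR_\Phi^M$.
\end{theorem}

Appendix~\ref{app:wiring} contains the proof.

\section{Future work}

\textbf{The best constant.} By Remark~\ref{rmk:log}, the best coefficient of $\sqrt{\HPhi(F|X)}$ in Theorem~\ref{thm:sqrt} that depends only on $\nu$ is at most $\sqrt{4+2\ln(1/\nu)}$, and this order of growth is necessary. We have not determined its exact value.

\begin{thebibliography}{99}

\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, pp. 925--939, 1976.

\bibitem{BG18} S. Beigi and A. Gohari, ``$\Phi$-entropic measures of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018, arXiv:1611.01335.

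\bibitem{Rag} M. Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3355--3389, 2016.

\bibitem{WG} C. Wang and A. Gohari, ``Matrix $\Phi$-entropic measures of dependence,'' arXiv:2610.29576, 2026.

\bibitem{CT} R. Y. Chen and J. A. Tropp, ``Subadditivity of matrix $\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J. Probab.}, vol. 19, 2014.

\bibitem{BG15} S. Beigi and A. Gohari, ``Monotone measures for non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015, arXiv:1409.3665.

\bibitem{GR} L. Gao and C. Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' arXiv:2102.04146, 2021.

\bibitem{Nie} F. Nielsen, ``Approximation and bounding techniques for the Fisher-Rao distances between parametric statistical models,'' arXiv:2403.10089, 2024.

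\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{HP} F. Hiai and D. Petz, \emph{Introduction to Matrix Analysis and Applications}. Springer, 2014.

\bibitem{CH} H.-C. Cheng and M.-H. Hsieh, ``Characterizations of matrix and operator-valued $\Phi$-entropies, and operator Efron--Stein inequalities,'' \emph{Proc. R. Soc. A}, vol. 472, 2016.

\bibitem{BGP} P. Bierhorst, A. Ghosal, and S. Patra, ``Quantum advantage over wirings of nonsignaling boxes in multipartite networks,'' arXiv:2606.08488, 2026.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:wiring}}\label{app:wiring}

Fix the inputs $x',y'$ and a $\cD$-valued $F=F(A',B')$. Write
\[
    h(V)\defeq\HPhi(F_V),\qquad h(V|W)\defeq h(VW)-h(W).
\]
Then $h(V|W)$ is the average over $w$ of $h(V)$ computed under the law given $W=w$. In particular, it is nonnegative. The next lemma is known (see \cite[Lemma 4.3]{CT} and \cite[Lemma 7]{BG18}).

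\begin{lemma}\label{lem:markov}
If $U$ and $V$ are independent given $W$, then $h(V|W)\leq h(V|UW)$.
\end{lemma}

\begin{proof}
Under any fixed law, the second derivative of $\HPhi$ at a $\cD^\circ$-valued $P$ in direction $G$ is $\|G\|_P^2-\|\E[G]\|_{\E[P]}^2$. This is nonnegative by \eqref{eq:contract}. By continuity, $\HPhi$ is convex on all $\cD$-valued functions. Given $W=w$, independence gives
\[
    \E[F|V,W=w]=\sum_up(u|w)\,\E[F|V,U=u,W=w],
\]
and further conditioning on $U=u$ does not change the law of $V$. Apply convexity and average over $w$.
\end{proof}

We describe each party's strategy by a finite decision tree, as in \cite{BGP}. At a \emph{coin node}, a child is drawn privately with prescribed probabilities. A \emph{box node} specifies a box and an input, and has one child for each output. Every path from the root to a leaf meets each box once, and the leaf determines the final output. Adding trivial coin nodes, we may assume that all leaves have the same depth.

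For a node $t$ of Alice and a node $s$ of Bob, the probability that both are visited is
\begin{equation}\label{eq:product}
    \Pr[t,s]=\alpha(t)\beta(s)\prod_{i=1}^nq_i(t,s).
\end{equation}
Here $\alpha(t)$ and $\beta(s)$ are the products of the coin probabilities on the paths to $t$ and $s$. The factor $q_i$ is $p_i(a,b|x,y)$, $p_i(a|x)$, $p_i(b|y)$ or $1$, according as both paths, only Alice's, only Bob's or neither has recorded an output of box $i$. Its arguments are the recorded values. For two leaves, \eqref{eq:product} is the joint law that defines a wiring \cite[Section 3]{BG15}. It extends to all pairs of nodes by induction towards the roots, because by no-signaling the right side is additive over the children of either node.

Let $T$ and $S$ be the leaves reached by Alice and Bob. Let $T_i$ and $S_i$ be the nodes at which they use box $i$, let $A_i$ and $B_i$ be the outputs, and put $Z_i\defeq T_iS_i$. Taking ratios in \eqref{eq:product} gives the following facts, which correspond to \cite[Lemma 2]{BG15}.
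\begin{enumerate}[\rm (a)]
    \item Given $Z_i$, which specifies inputs $x,y$, the pair $(A_i,B_i)$ has law $p_i(\cdot,\cdot|x,y)$. So $B_i$ has law $p_i(\cdot|y)$, and it is independent of $T_i$ given $S_i$.
    \item Given $TS_i$, which also specifies $A_i=a$, the output $B_i$ has law $p_i(a,\cdot|x,y)/p_i(a|x)$. So it is independent of $T$ given $A_iZ_i$.
    \item Given that Bob visits a particular coin node, his next step is independent of $T$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:wiring}]
Let $S^{(k)}$ be Bob's node at depth $k$. For any $W$, the sum $\sum_kh(S^{(k+1)}|S^{(k)}W)$ telescopes to $h(S|W)$. Split each term according to the value of $S^{(k)}$, and collect the nodes belonging to each box. This gives
\[
    h(S|W)=c(W)+\sum_ih(B_i|S_iW),
\]
where $c(W)\geq0$ is the contribution of the coin nodes. Write $c$ for its value when $W$ is constant. By (c) and Lemma~\ref{lem:markov} at each coin node, $c(T)\geq c$. Using the lemma with (a) and with (b), we get
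\begin{equation}\label{eq:three}
\begin{aligned}
    h(S)&\leq c+\sum_ih(B_i|Z_i),\\
    h(S|T)&\geq c+\sum_ih(B_i|A_iZ_i),\\
    h(T|S)&\geq\sum_ih(A_i|B_iZ_i).
\end{aligned}
\end{equation}
The third line is the second with the parties exchanged and the coin term dropped.

Let $(\lambda_1,\lambda_2)$ lie in every $\fR_\Phi^{M,d}(p_i)$, and put $\gamma\defeq\lambda_1+\lambda_2-1\leq\lambda_1$. The inequality $\lambda_1h(U)+\lambda_2h(V)\leq h(UV)$ can be rewritten as
\begin{equation}\label{eq:rewritten}
    \gamma h(V)\leq\lambda_1h(V|U)+(1-\lambda_1)h(U|V).
\end{equation}
By (a), it holds for $(U,V)=(A_i,B_i)$ given each value $z$ of $Z_i$: apply \eqref{eq:ribbon} to the function $\E[F|A_i,B_i,Z_i=z]$. We claim that it holds for $(U,V)=(T,S)$. This is clear if $\gamma\leq0$. If $\gamma>0$, then \eqref{eq:three} gives
\begin{align*}
    \gamma h(S)
    &\leq\gamma c+\sum_i\gamma h(B_i|Z_i)\\
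    &\leq\lambda_1c+\sum_i\bigl(\lambda_1h(B_i|A_iZ_i)+(1-\lambda_1)h(A_i|B_iZ_i)\bigr)\\
    &\leq\lambda_1h(S|T)+(1-\lambda_1)h(T|S),
\end{align*}
where the second step is \eqref{eq:rewritten} averaged over $Z_i$. Since $A'$ is a function of $T$ and $B'$ is a function of $S$,
\[
    \lambda_1h(A')+\lambda_2h(B')
    \leq\lambda_1h(T)+\lambda_2h(S)
    \leq h(TS)=\HPhi(F).
\]
As $x',y'$ and $F$ were arbitrary, $(\lambda_1,\lambda_2)\in\fR_\Phi^{M,d}(p')$. Intersecting over $d$ gives the statement for $\fR_\Phi^M$.
\end{proof}

\end{document}
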